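# When Does High Order Trajectory Refinement Converge? Sharp Thresholds in Schedule and Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

High order refinement improves a flow matching step by adding the acceleration and further derivatives of the trajectory. We ask whether a refined step of fixed size reaches the true sample as the order tends to infinity. We study positive continuous densities on a $d$-dimensional cube, with noise level $\alpha_t\asymp t^\kappa$ near the data. If $\kappa>1/2$, which includes rectified flow, refinement diverges almost surely for every target and every step size. If $\kappa<1/2$, small steps converge for every Hölder target. At the diffusion exponent $\kappa=1/2$, the answer depends on the Besov class $B^s_{r,q}$ of the target. For $r\ge2$, the threshold for convergence on almost every trajectory is $s=1$. The threshold for convergence on all interior trajectories at a common step size is $s=\max\{d/2,\,1+d/r\}$. Below each threshold, a generic target exhibits exponential divergence. The proofs continue trajectories to complex time, where the heat flow approaches a Schrödinger flow.

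## 1 Introduction

Diffusion models [SSK+21] and flow matching [LCB+23, LGL23] can turn noise into data by solving an ordinary differential equation. Their statistical theory is well developed for Besov densities on a cube [OAS23, FSI+25]. Two parameters govern that theory: the smoothness $s$ of the target and the exponent $\kappa$ of the noise schedule.

To shorten sampling, one can supply derivatives beyond the velocity [DVK22, CGL+25]. Gong et al. [GLL+25] study such trajectory refinement for Besov targets and $\kappa\ge1/2$, and bound the error of approximating an acceleration field by a network. Their motivation is that further terms should improve a shortcut step to the data. This raises a question that comes before any approximation by networks:

> If every derivative of the trajectory is known exactly, does refinement converge to the sample as the order increases?

In this work, we answer the question for the step from a time $h>0$ to the data at time $0$. Put $s_*:=\max\{d/2,\,1+d/r\}$.

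| Schedule | Target | Behavior as the order tends to infinity |
|---|---|---|
| $\kappa>1/2$ | every target | almost surely unbounded, for all $h$ |
| $\kappa=1/2$ | generic, $s<1$ | almost surely divergent, for all $h$ |
| $\kappa=1/2$ | $s>1$, $r\ge2$ | convergent for $h$ below an almost surely positive random bound |
| $\kappa=1/2$ | generic, $s<s_*$ | divergent on an open set of interior trajectories, for all $h$ |
| $\kappa=1/2$ | $s>s_*$ | convergent on all interior trajectories, for small $h$ |
| $\kappa<1/2$ | Hölder | convergent on all interior trajectories, for small $h$ |

Here interior trajectories are those ending at least a fixed distance from the boundary.

Thus $\kappa=1/2$ is the only exponent in the range $\kappa\ge1/2$ at which refinement can succeed. Under rectified flow it fails even for the uniform density. All these schedules trace the same curves up to scaling, so the choice of time variable alone makes the difference.

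**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states the results. Section 5 develops the shared tools, and Section 6 concludes. The appendix completes the proofs.

## 2 Related Work

**Flow Matching over Besov Classes.** [OAS23] prove nearly minimax rates for diffusion models. [FSI+25] treat flow matching and obtain their best rate at $\kappa=1/2$. [CGL+25, GLL+25] consider second order fields. Existence of trajectory endpoints is studied in [WWMW25, LZ25].

**High-order Solvers.** The Taylor step that we analyze is used at second order in [DVK22]. [HHL24] analyze Runge–Kutta samplers of fixed order. [GJ26] do so for Hölder targets on a cube, using local analyticity on dyadic time blocks. [GCS26] bound trajectory derivatives of every order and obtain a high-accuracy collocation sampler for Gaussian-smoothed targets. These are the closest works to ours. They control short steps at positive noise, and do not decide convergence in the order for a step that reaches unsmoothed data.

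**Complex Time.** Local holomorphic extensions of denoisers appear in [Reg26]. Complex zeros are related to speciation in [Pau26] and to expansions at pure noise in [Zha26]. Maximal estimates for the linear Schrödinger equation with complex time appear in [Sjo09, Bai13]. Our Lemma B.2 is an elementary estimate of that kind. The focusing of a quadratic phase, used in Appendix C, is classical; see [BS10]. We know of no earlier work obtaining the thresholds above for the nonlinear trajectory equation.

## 3 Preliminary

Section 3.1 fixes notation, Section 3.2 collects facts on Besov spaces, and Section 3.3 defines refinement.

### 3.1 Notations

Let $I^d:=[-1,1]^d$ and $I^d_\delta:=[-1+\delta,1-\delta]^d$ for $\delta\in(0,1)$. The Hermitian norm on $\mathbb C^d$ is $|\cdot|$, and $e_1$ is the first basis vector. We always write a complex time as $z=\tau e^{i\theta}$ and put $c:=\cos\theta$. Define
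$$D_h:=\{|z-h|<h\}=\{\operatorname{Re}(1/z)>1/(2h)\}=\{0<\tau<2hc\}.$$
These discs increase with $h$. Powers use the principal branch. Constants in $\lesssim$ may depend on the target, the schedule, $d$, $\delta$ and other fixed parameters.

### 3.2 Besov Space

Throughout, $s>0$ and $1\le r,q\le\infty$. We write $H^s=B^s_{2,2}$.

**Fact 3.1** (see [Tri06, Gri85]).

1. Each element of $B^s_{r,q}(I^d)$ is the restriction of a sum $\sum_{R=1,2,4,\dots}f_R$. Here $\widehat f_R$ is supported in $[-2R,2R]^d$ and $\|f_R\|_{L^r(\mathbb R^d)}\lesssim R^{-s}$.
2. $B^s_{r,q}(I^d)\subset B^{\bar s}_{\bar r,\bar q}(I^d)$ whenever $\bar s<s-d(1/r-1/\bar r)_+$.
3. If $\|f\|_{L^r}\le A$ and $\|f\|_{W^{m,r}}\le AR^m$, with $m>s$ and $R\ge1$, then $\|f\|_{B^s_{r,q}}\lesssim AR^s$.
4. Functions in $H^1(I^d)$ have $H^{1/2}$ traces on the faces. Extension by zero from a cube preserves $H^a$ for $0<a<1/2$.

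**Definition 3.2 (Targets).** A *target* is a continuous, strictly positive probability density $p$ on $I^d$, extended by zero. Let $\mathcal P^s_{r,q}$ be the set of targets in the closure of the polynomials for the norm $\|\cdot\|_{B^s_{r,q}}+\|\cdot\|_\infty$. A property is *generic* if it holds on a countable intersection of dense open subsets of $\mathcal P^s_{r,q}$.

The set $\mathcal P^s_{r,q}$ is open in a complete metric space, so generic targets are dense by Baire's theorem. Polynomial targets are also dense, and all smooth targets belong to $\mathcal P^s_{r,q}$.

### 3.3 Flow Matching and Refinement

**Definition 3.3 (Schedule).** A schedule $(\alpha_t,\beta_t)$ has *exponent* $\kappa>0$ if $\alpha_t/t^\kappa$ and $\beta_t$ are positive and real analytic on $[0,1)$, and $\beta_0=1$.

Rectified flow and the cosine schedule have $\kappa=1$. Variance preserving diffusion has $\kappa=1/2$. Near $t=0$, the definition covers the power schedules of [GLL+25] in which the exponent of $1-\beta_t$ is an integer.

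Let $Y\sim p$ and $Z\sim\mathcal N(0,I_d)$ be independent. A *trajectory* solves
$$\frac{\mathrm dx_t}{\mathrm dt}=v_t(x_t),\qquad v_t(x):=\mathbb E[\alpha_t'Z+\beta_t'Y\mid\alpha_tZ+\beta_tY=x].$$
The field is analytic and has linear growth, so trajectories exist and are real analytic on $(0,1)$.

Probabilities refer to the random trajectory with $x_t\sim\alpha_tZ+\beta_tY$. Its expected length on $(0,1/2)$ is at most $\sqrt d\int_0^{1/2}(|\alpha_t'|+|\beta_t'|)\,\mathrm dt<\infty$. Hence the endpoint $x_0:=\lim_{t\downarrow0}x_t$ exists almost surely and has density $p$.

**Definition 3.4 (Refinement).** For $h\in(0,1)$, the order $k$ refinement is
$$\widehat x_k:=\sum_{j=0}^k\frac{(-h)^j}{j!}\,\frac{\mathrm d^jx_t}{\mathrm dt^j}\bigg|_{t=h}.$$
It *diverges exponentially* if $\limsup_k|\widehat x_k|^{1/k}>1$.

These are the derivatives of the sampling trajectory itself. They differ from the regression fields $\mathbb E[\alpha_t^{(j)}Z+\beta_t^{(j)}Y\mid \alpha_tZ+\beta_tY=x]$, whose case $j=2$ is approximated in [GLL+25]. For rectified flow those fields vanish when $j\ge2$, so using them would leave the Euler step unchanged.

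## 4 Main Result

Section 4.1 treats $\kappa\ne1/2$. Sections 4.2 and 4.3 give the two smoothness thresholds at $\kappa=1/2$.

### 4.1 The Threshold in the Schedule

**Theorem 4.1 (Main Theorem, Noncritical Schedules).** Let $p$ be a target.

- **(a)** Suppose $\kappa>1/2$ and $h\in(0,1)$. Then $\sup_k|\widehat x_k|=\infty$ on every trajectory whose endpoint has no zero coordinate. In particular, this holds almost surely.
- **(b)** Suppose $\kappa<1/2$ and $p$ is $a$-Hölder on $I^d$, with $0<a\le1$. For every $\delta$ there are $h_0,C>0$ such that, whenever $h\le h_0$ and $x_0\in I^d_\delta$,
$$|\widehat x_k-x_0|\le C(h/k)^{\kappa(1+a)}\qquad(k\ge1).$$

The next result addresses steps that stop short of the data.

**Proposition 4.2 (Longest Convergent Step).** Suppose that:

- $\kappa>1/2$, and $p$ is a product of one-dimensional targets;
- $x_0$ lies in the open cube and has no zero coordinate.

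Then the Taylor series of $x_t$ at $h$ has radius of convergence $(\sin\frac{\pi}{4\kappa}+o(1))\,h$ as $h\to0$.

For rectified flow and such targets, a convergent step can therefore divide the time by at most $2+\sqrt2+o(1)$.

### 4.2 Typical Trajectories at $\kappa=1/2$

**Theorem 4.3 (Main Theorem, Almost Sure Threshold).** Let $\kappa=1/2$.

- **(a)** Suppose $p\in B^s_{r,q}(I^d)$ is a target with $s>1$ and $r\ge2$. Almost surely, there are $h_0,C>0$, depending on the trajectory, such that
$$\sum_{k\ge0}|\widehat x_k-x_0|^2\le Ch^2\qquad\text{for all }h\le h_0.\tag{1}$$
- **(b)** Suppose $s<1$. For generic $p\in\mathcal P^s_{r,q}$, almost surely, refinement diverges exponentially for every $h\in(0,1)$.

### 4.3 Worst Case Trajectories at $\kappa=1/2$

**Theorem 4.4 (Main Theorem, Worst Case Threshold).** Let $\kappa=1/2$ and $s_*=\max\{d/2,\,1+d/r\}$.

- **(a)** Suppose $p\in B^s_{r,q}(I^d)$ is a target with $s>s_*$. For every $\delta$, (1) holds with common constants $h_0,C$ on all trajectories ending in $I^d_\delta$.
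- **(b)** Suppose $s<s_*$. For generic $p\in\mathcal P^s_{r,q}$ and every $h\in(0,1)$, refinement diverges exponentially on a nonempty open set of starting points $x_h$ whose trajectories end in $I^d_{1/2}$.

## 5 Technique Overview

Section 5.1 passes to complex time, and Section 5.2 continues trajectories to sectors. Sections 5.3 and 5.4 give criteria for convergence and divergence at $\kappa=1/2$.

### 5.1 Complex Heat Time

For $z\notin(-\infty,0]$ and $x\in\mathbb C^d$, define
$$g_z(y):=(4\pi z)^{-1/2}e^{-y^2/(4z)},\qquad u(z,x):=\int_{I^d}\prod_{i=1}^dg_z(x_i-y_i)\,p(y)\,\mathrm dy.$$
The function $u$ is holomorphic and satisfies $\partial_zu=\Delta u$. Put
$$T(t):=\frac{\alpha_t^2}{2\beta_t^2}=t^{2\kappa}\vartheta(t),$$
where $\vartheta$ is holomorphic near $0$ and $\vartheta(0)>0$. Tweedie's formula gives
$$x_t=\beta_tX(T(t)),\qquad X'(z)=-\frac{\nabla u}{u}(z,X(z)).\tag{2}$$
We also call $X$ a trajectory. The identity $uX'=-\nabla u$ persists under holomorphic continuation.

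Summing the Taylor series gives, for small $\zeta$,
$$\sum_{k\ge0}(\widehat x_k-x_0)\zeta^k=\frac{x_{h(1-\zeta)}-x_0}{1-\zeta}.\tag{3}$$
The relevant times thus fill $D_h$. Near $0$, their image under $T$ has half-opening $\kappa\pi$. It is tangent to the imaginary axis when $\kappa=1/2$.

**Lemma 5.1 (Kernel Bound).** If $c>0$, $y\in\mathbb R$, and $\eta\in\mathbb C$ satisfies $|\eta|\le\sqrt{c\tau}$, then
$$|g_z(y+\eta)|+\sqrt{c\tau}\,|g_z'(y+\eta)|\lesssim\tau^{-1/2}e^{-cy^2/(8\tau)}.$$
In particular, $|g_z(y+\eta)|\lesssim c^{-1/2}$ when $|y|\ge\delta$.

*Proof.* For $|\eta|\le2\sqrt{c\tau}$,
$$\operatorname{Re}\frac{(y+\eta)^2}{4z}\ge\frac{cy^2-2|y||\eta|-|\eta|^2}{4\tau}\ge\frac{cy^2}{8\tau}-3.$$
This bounds $g_z$, and Cauchy's estimate bounds $g_z'$. Maximizing over $\tau$ gives the last claim. ∎

### 5.2 Continuation to Sectors

We continue solutions of (2) from the real axis along the arcs $|z|=\tau$. If $X$ stays bounded and $u$ stays away from zero on a compact arc, the solution extends holomorphically to a neighborhood of that arc. By uniqueness, the extensions from neighboring arcs agree.

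**Lemma 5.2 (Sector Continuation).** Fix $\delta$ and $\theta_0\in(0,\pi/2)$. There is a nondecreasing function $\mu$ with $\mu(0+)=0$ such that
$$|u(z,x)-p(y)|+\sqrt\tau\,|\nabla u(z,x)|\le\mu(\tau)\tag{4}$$
for $|\theta|\le\theta_0$, $y\in I^d_{\delta/2}$ and $|x-y|\le\sqrt{c\tau}$. If $p$ is $a$-Hölder, then $\mu(\tau)\lesssim\tau^{a/2}$.

Moreover, for some $\tau_0>0$, every trajectory ending at $x_0\in I^d_\delta$ extends holomorphically to $\{\tau<\tau_0,\ |\theta|<\theta_0\}$, with $|X(z)-x_0|\lesssim\sqrt\tau\,\mu(\tau)$.

*Proof.* The kernel integrates to one over $\mathbb R^d$. By Lemma 5.1, the left side of (4) is at most
$$C\int_{\mathbb R^d}e^{-|v|^2\cos\theta_0/8}\,|p(y+\sqrt\tau v)-p(y)|\,\mathrm dv.$$
This tends to zero uniformly in $y$, and is $O(\tau^{a/2})$ in the Hölder case.

For small $\tau$, the speed in (2) is therefore $O(\mu(\tau)/\sqrt\tau)$ wherever (4) applies. Integrating from $0$ with $y=X(\tau)$ proves the claim on the real axis. On an arc, use $y=x_0$. The displacement is $O(\sqrt\tau\mu(\tau))$ as long as $|X-x_0|\le\sqrt{c\tau}$. Since $\mu$ is small, this condition is never violated. ∎

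### 5.3 A Criterion for Convergence

Let $\kappa=1/2$. Then $T$ is conformal near $0$, and $1/T(t)=1/(\vartheta(0)t)+O(1)$. Hence, for small $h$,
$$T(D_h)\subset D_{Ch},\qquad T^{-1}(D_h)\subset D_{Ch}.\tag{5}$$
The velocity may be unbounded on these discs. It suffices to have a bound that is integrable in the angle.

**Lemma 5.3 (Convergence Criterion).** Let $\kappa=1/2$, $x_0\in I^d_\delta$ and $\epsilon\in(0,1)$. Suppose that
$$|\nabla u(z,x)|\le Ac^{-1+\epsilon}\qquad\text{for }z\in D_{1/2},\quad|x-x_0|\le\sqrt{c\tau}.\tag{6}$$
Then every trajectory ending at $x_0$ satisfies (1). The constants depend on $x_0$ only through $\delta$, $A$ and $\epsilon$.

*Proof.* Let $z\in D_{h_1}$, with $h_1$ small, and let $|x-x_0|\le\frac12\sqrt{c\tau}$. At a point $\tau e^{i\theta'}$ of the arc from $\tau$ to $z$, Cauchy's estimate gives $|\Delta u|\lesssim A\tau^{-1/2}(\cos\theta')^{-3/2}$. The heat equation then gives
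$$|u(z,x)-u(\tau,x)|\lesssim A\sqrt{\tau/c}\le A\sqrt{2h_1}.$$
Together with (4), this shows that $|u(z,x)|\ge\frac12\min_{I^d}p$.

By Lemma 5.2, $|X(\tau)-x_0|\le\frac14\sqrt\tau$ for small real $\tau$. Thus (6) yields $|X(\tau)-x_0|\lesssim A\tau$. Along an arc, as long as $|X-x_0|\le\frac12\sqrt{c\tau}$,
$$|X(z)-x_0|\lesssim A\tau+A\tau\int_0^{\pi/2}(\cos\theta)^{-1+\epsilon}\,\mathrm d\theta\lesssim A\tau.$$
Since $\tau\le\sqrt{2h_1}\sqrt{c\tau}$, the condition is never violated if $h_1$ is small. Hence $X$ is holomorphic on $D_{h_1}$, with $|X(z)-x_0|\le C|z|$.

By (5), for small $h$ the function $x_t$ is holomorphic on $D_h$, with $|x_t-x_0|\le C|t|$. The right side of (3) is then bounded by $Ch$ on the unit disc. Parseval's identity gives (1). ∎

### 5.4 A Criterion for Divergence

**Definition 5.4 (Branching).** A trajectory *branches in $D_h$* if it can be continued by (2), with $u\ne0$, along two paths in $D_h$ from a real time to a common point, and the two final values differ.

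**Lemma 5.5 (Divergence Criterion).** Let $\kappa=1/2$.

- For each $h\in(0,1)$ and all sufficiently large $n$, branching in $D_{1/n}$ implies exponential divergence at step size $h$.
- For fixed $n$ and $\tau>0$, branching in $D_{1/n}$ is an open condition on $(p,X(\tau))$, with the uniform norm on $p$.

*Proof.* If $\limsup_k|\widehat x_k|^{1/k}\le1$, the Taylor series extends $x_t$ to $D_h$. By (5), $X$ extends holomorphically to $D_{1/n}$. Every continuation along a path agrees with this extension, which excludes branching.

The second claim follows from continuous dependence for (2) along compact paths on which $u\ne0$. Indeed, $u$ and $\nabla u$ depend continuously on $p$, locally uniformly. ∎

To produce branching, we add a small oscillation to the target. It displaces the trajectory in a complex direction by about $|z|\log^2(1/|z|)$. This amplifies the contribution of one face of the cube to $u$, until that contribution competes with the density itself.

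## 6 Conclusion

Even with exact derivatives, increasing the order need not refine the final step of a generative flow. The critical schedule exponent is $1/2$. At that exponent, the smoothness thresholds are $1$ for typical trajectories (when $r\ge2$) and $\max\{d/2,1+d/r\}$ in the worst case. We do not decide the cases $s=1$ and $s=s_*$, and our uniform guarantees exclude a boundary layer. We also do not address errors in learned derivatives.

# Appendix

**Roadmap.** Appendix A treats $\kappa\ne1/2$. Appendix B proves the convergence statements at $\kappa=1/2$, and Appendix C proves the divergence statements.

## A Noncritical Schedules

Beyond the imaginary axis, the heat kernel is dominated by the farthest vertex of the cube. This is incompatible with a trajectory settling at its endpoint.

**Lemma A.1 (Farthest Vertex).** Suppose that:

- $\kappa>1/2$, and the endpoint $x_0$ has no zero coordinate;
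- $\Omega$ is a bounded domain in $\{\zeta\neq 0:|\arg\zeta|<\min(\frac\pi2,\frac{3\pi}{8\kappa})\}$;
- $\Omega$ contains $1$ and a point $\zeta_1$ with $\arg\zeta_1>\frac{\pi}{4\kappa}$.

Then for no sequence $h_n\downarrow0$ do the functions $X_n(\zeta):=X(T(h_n\zeta))$ extend to a normal family of holomorphic functions on $\Omega$.

*Proof.* Suppose they do. They converge to $x_0$ for real $\zeta$ near $1$, so Vitali's theorem gives $X_n\to x_0$ and $X_n'\to0$ locally uniformly. By reflection, assume that all coordinates of $x_0$ are positive. Put $V=(-1,\dots,-1)$.

Let $x=X_n(\zeta_1)$ and $z=T(h_n\zeta_1)$. Then $x\to x_0$, $\tau\to0$ and $\theta\to\theta_1\in(\pi/2,\pi)$. Substitute $y=V+4\tau v$ in the integral defining $u$. We have
$$\frac{g_z(x_i-y_i)}{g_z(x_i+1)}=\exp\big(e^{-i\theta}v_i(2x_i+1-y_i)\big).$$
Since $2x_{0,i}+1-y_i\ge2x_{0,i}>0$ and $\cos\theta_1<0$, the modulus is at most $e^{-\epsilon v_i}$ for some $\epsilon>0$ and all large $n$. Dominated convergence gives
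$$\frac{u(z,x)}{(4\tau)^d\prod_ig_z(x_i+1)}\longrightarrow p(V)\prod_{i=1}^d\frac{-e^{i\theta_1}}{2(1+x_{0,i})}\ne0.$$
The integral for $-2z\nabla u$ has the extra factor $x-y$. The same argument therefore gives $-2z\nabla u/u\to x_0-V$. As $tT'(t)/T(t)\to2\kappa$, equation (2) yields
$$\zeta_1X_n'(\zeta_1)\to\kappa(x_0-V)\ne0,$$
a contradiction. ∎

**Proof of Theorem 4.1(a).** Suppose that $\widehat x_k$ is bounded. By (3), $x_t$ extends to $D_h$, and
$$|x_{h(1-\zeta)}-x_0|\le C\frac{|1-\zeta|}{1-|\zeta|}.$$
So $x_t$ is bounded near $0$ in every sector $|\arg t|<\phi$ with $\phi<\pi/2$. Choose $\frac\pi{4\kappa}<\phi<\min(\frac\pi2,\frac{3\pi}{8\kappa})$. The functions $X_n$ are then uniformly bounded on $\{0<|\zeta|<2,\ |\arg\zeta|<\phi\}$. Montel's theorem contradicts Lemma A.1. ∎

**Proof of Theorem 4.1(b).** Choose $\phi\in(\pi/2,\pi)$ with $2\kappa\phi<\pi/2$, and put $\nu=\kappa(1+a)<1$. By Lemma 5.2, $x_t$ is holomorphic for small $|t|$ with $|\arg t|<\phi$, and $|x_t-x_0|\lesssim|t|^\nu$.

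We use the transfer theorem of [FO90]. If $H$ is holomorphic on $\{|\zeta|<2,\ \zeta\ne1,\ |\arg(1-\zeta)|<\phi\}$ and $|H(\zeta)|\le|1-\zeta|^{\nu-1}$ there, then its $k$-th Taylor coefficient has modulus at most $C(\phi,\nu)k^{-\nu}$. For small $h$, this applies to (3) divided by $Ch^\nu$. ∎

**Proof of Proposition 4.2.** Lemma 5.2 gives holomorphy near $0$ in every sector $|\arg t|<\phi$ with $\phi<\frac\pi{4\kappa}$. This proves the lower bound.

For the upper bound, the coordinates decouple, so let $d=1$. Suppose that the radius is at least $\rho h_n$ along $h_n\to0$, where $\rho>\sin\frac\pi{4\kappa}$. After decreasing $\rho$, the disc $\Omega=\{|\zeta-1|<\rho\}$ satisfies the hypotheses of Lemma A.1, and $\rho<1$.

Let $\Phi$ be the Gaussian distribution function, which is entire. By (2) and the heat equation,
$$\int_{-1}^1\Phi\Big(\frac{X_n(\zeta)-y}{\sqrt{2T(h_n\zeta)}}\Big)p(y)\,\mathrm dy$$
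is a constant in $(0,1)$, independent of $n$ and $\zeta$. Here $\sqrt{2T(h_n\zeta)}=\epsilon_n\zeta^\kappa(1+o(1))$, with $\epsilon_n\downarrow0$.

Fix a large $A>0$. If $|\zeta^{-\kappa}X_n(\zeta)-A|\le1$, then all inputs of $\Phi$ have argument in $[-\pi/8,\pi/8]$ and modulus at least $1/\epsilon_n$. Since $\Phi\to1$ at infinity in that sector, this is impossible for large $n$. Thus the functions $\zeta^{-\kappa}X_n$ omit a fixed disc, and they are bounded at $\zeta=1$. By Montel's theorem they form a normal family, contradicting Lemma A.1. ∎

## B Convergence at $\kappa=1/2$

Throughout this appendix, $z\in D_{1/2}$, so $\tau<c$. Also $x_0\in I^d_\delta$ and $|x-x_0|\le\sqrt{c\tau}$. By Lemma 5.3, the next two lemmas prove Theorem 4.4(a) and Theorem 4.3(a), respectively.

**Lemma B.1 (Uniform Gradient Bound).** If $p\in B^s_{r,q}(I^d)$ and $s>s_*$, then (6) holds with common constants for all $x_0\in I^d_\delta$.

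*Proof.* By Fact 3.1(2), we may replace $r$ by $\infty$ when $d\le2$, and by $2d/(d-2)$ when $d\ge3$, while keeping $s>1+d/r$. Then $0\le d(1/2-1/r)\le1$. For some $\epsilon\in(0,1/2)$, the decomposition in Fact 3.1(1) satisfies
$$\|f_R\|_r\lesssim R^{-1-d/r-\epsilon}.$$
Let $u_R$ be defined like $u$, with $f_R$ in place of $p$. Put
$$R_0:=(c\tau)^{-1/2},\qquad L:=1+\log(1/c),\qquad N_R:=LR^{1/r}(1+R^2\tau)^{1/2-1/r}.$$
Note that $N_R^d\le L^dR^{d/r}(1+R^2\tau)$. Let $r'$ be the conjugate exponent of $r$.

**Part 1. One-dimensional kernels.** Set
$$m_i(y):=\mathbf 1_{[-1,1]}(y)g_z(x_i-y),\qquad\widetilde m_i(y):=\mathbf 1_{[-1,1]}(y)g_z'(x_i-y).$$
On $|y-x_{0,i}|\le2\sqrt\tau$, the $L^1$ norm of $m_i$ is $O(1)$. On the rest of $[-1,1]$, integrate by parts using
$$g_z(x_i-y)=\frac{2z}{x_i-y}\,\partial_y\big[g_z(x_i-y)\big].$$
By Lemma 5.1, for every test function $\psi$,
$$\Big|\int m_i\psi\Big|\lesssim\|\psi\|_\infty+\sqrt\tau\int_{2\sqrt\tau}^\infty\Big(\frac{\|\psi\|_\infty}{y^2}+\frac{\|\psi'\|_\infty}{y}\Big)e^{-cy^2/(8\tau)}\mathrm dy\lesssim\|\psi\|_\infty+L\sqrt\tau\,\|\psi'\|_\infty.$$

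Let $\varphi$ be a Schwartz function, and put $\varphi_R=R\varphi(R\,\cdot)$. The last estimate and $\|m_i\|_\infty\lesssim\tau^{-1/2}$ give
$$\|\varphi_R*m_i\|_1\lesssim L(1+R\sqrt\tau),\qquad\|\varphi_R*m_i\|_\infty\lesssim L\min(R,\tau^{-1/2}).$$
Interpolation yields $\|\varphi_R*m_i\|_{r'}\lesssim N_R$.

The distribution $\widetilde m_i+m_i'$ consists of point masses at $\pm1$, of size $O(c^{-1/2})$ by Lemma 5.1. Applying the preceding bound with $\varphi'$ gives
$$\|\varphi_R*\widetilde m_i\|_{r'}\lesssim(R+c^{-1/2})N_R.$$

**Part 2. Frequencies $R\le R_0$.** Choose $\varphi$ even, with $\widehat\varphi=1$ on $[-2,2]$. Convolving each kernel factor with $\varphi_R$ does not change the integral against $f_R$. Hölder's inequality gives
$$|\nabla u_R|\lesssim L^d(R+c^{-1/2})R^{-1-\epsilon}(1+R^2\tau).$$
Since $R_0\tau\le1$ and $R_0^2\tau=1/c$,
$$\sum_{R\le R_0}|\nabla u_R|\lesssim L^d\big(c^{-1/2}+c^{-1}R_0^{-\epsilon}\big).$$

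**Part 3. Frequencies $R>R_0$.** Lemma 5.1 directly gives $\|m_i\|_{r'}\lesssim N_{R_0}$ and $\|\widetilde m_i\|_{r'}\lesssim R_0N_{R_0}$. Hence
$$\sum_{R>R_0}|\nabla u_R|\lesssim N_{R_0}^dR_0^{-d/r-\epsilon}\lesssim L^dc^{-1}R_0^{-\epsilon}.$$

Finally, $R_0^{-1}\le c$. Therefore $|\nabla u|\lesssim L^dc^{-1+\epsilon}\lesssim c^{-1+\epsilon/2}$. ∎

**Lemma B.2 (Almost Everywhere Gradient Bound).** If $p\in B^s_{r,q}(I^d)$ with $s>1$ and $r\ge2$, then (6) holds for almost every $x_0$, with $A$ depending on $x_0$.

*Proof.* Fix $0<a<\min(s-1,1/2)$. We first show that, for $f\in H^a(\mathbb R^n)$ and almost every $y\in\mathbb R^n$,
$$|e^{z\Delta}f(y+\eta)|\le A(y)\,c^{-1/2+a/4}\qquad(z\in D_{1/2},\ |\eta|\le\sqrt{c\tau}).\tag{7}$$

Put $W(z,\eta,y):=e^{z\Delta}f(y+\eta)-f(y)$. If $|\eta|\le6\sqrt{\operatorname{Re}z}$, then
$$|e^{-z|\xi|^2+i\eta\cdot\xi}-1|\lesssim\min(1,\sqrt\tau|\xi|).$$
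Plancherel's theorem gives $\|W(z,\eta,\cdot)\|_2^2\lesssim\tau^a$.

Let $W_{j,l}(y)$ be the supremum of $|W|$ over the range in (7) with $2^{-j-1}\le\tau\le2^{-j}$ and $2^{-l-1}\le c\le2^{-l}$. Only $0\le l\le j$ occur. These times are covered by $O(2^l)$ discs of radius $2^{-j-l-4}$ centered among them.

The function $W$ is holomorphic in $(z,\eta)$. Apply the sub-mean value inequality on each doubled disc times the ball $|\eta|\le2\cdot2^{-(j+l)/2}$, and integrate in $y$. This gives $\|W_{j,l}\|_2^2\lesssim2^{l-ja}$. Consequently, $\sum_{l\le j}2^{-l+ja/2}W_{j,l}^2$ is integrable, and so is finite almost everywhere. At such points $|W|\le A(y)c^{-1/2}\tau^{a/4}$. Since $\tau<c$, (7) follows.

Now integrate by parts. With a prime denoting omission of coordinate $i$,
$$\partial_iu=e^{z\Delta}(\mathbf 1_{I^d}\partial_ip)(x)-\sum_{\sigma=\pm1}\sigma\,g_z(x_i-\sigma)\,e^{z\Delta'}\big(p|_{y_i=\sigma}\big)(x').$$
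By Fact 3.1, each function being evolved lies in $H^a$ after extension by zero. When $d=1$, the traces are just numbers. By Lemma 5.1, $|g_z(x_i-\sigma)|\lesssim c^{-1/2}$. Thus (7) gives (6) with $\epsilon=a/4$. ∎

## C Divergence at $\kappa=1/2$

Let $\omega$ be large, and put $M:=\log^2\omega$. We use two perturbations, each with its own *admissible points* $\xi$.

- **Ripple.** Put $f(y):=M\omega^{-1/2}\sin(\sqrt\omega\,y_1)$. A point $\xi\in I^d_\delta$ is admissible if $|\cos(\sqrt\omega\,\xi_1)|\ge\delta$.
- **Lens.** Fix $\gamma\in(0,1/2)$ and a nonzero $\chi\in C_c^\infty(1,2)$ with $\chi\ge0$. Let $\ell:=\omega^{-\gamma}$ and $\psi(y):=y_1\chi(|y|)$. Put
$$f(y):=2M\ell^{1-d}\,\psi(y/\ell)\operatorname{Re}\big[(i\omega/\pi)^{-d/2}e^{i\omega|y|^2}\big].$$
Only $\xi=0$ is admissible.

Both perturbations are smooth, odd in $y_1$, and tend to zero uniformly. Adding either to a fixed target therefore gives a target when $\omega$ is large.

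**Lemma C.1 (Creating a Branch Point).** Fix a polynomial target $P$ and an integer $n\ge1$, and let $f$ be either perturbation. For all large $\omega$, every trajectory of $P+f$ for which $X(1/(4\omega))$ is admissible branches in $D_{1/n}$.

*Proof.* Take any sequence $\omega\to\infty$ with admissible points $\xi$. It suffices to prove branching along a subsequence, so assume that $\xi$ and $\cos(\sqrt\omega\,\xi_1)$ converge.

Use the variables $\lambda=1/(4z)$ and $x=\xi+w/(2i\omega)$. Equation (2) becomes
$$\frac{\mathrm dw}{\mathrm d\lambda}=\frac{i\omega}{2\lambda^2}\,\frac{\nabla u}{u},\qquad w(\omega)=0,\tag{8}$$
where $\nabla$ still acts on $x$. We work in the region
$$\operatorname{Re}\lambda>0,\qquad\omega/2\le|\lambda|\le2\omega,\qquad|w|\le AM,$$
with $A$ fixed in Part 3. Let $A_1:=5A/\delta^2$. Let $\Gamma$ be the polygonal path from $\omega$ through $\omega+i\omega$ to $A_1M+i\omega$.

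**Part 1. The displacement caused by $f$.** Let $K:=e^{z\Delta}f$ be the evolution on all of $\mathbb R^d$. We claim that $K=o(1)$ and $|\nabla K|\le\omega\,m(\lambda)$ in the region, where
$$m=o(1),\qquad\int_\Gamma m\,|\mathrm d\lambda|\le C_0M,\tag{9}$$
and $C_0$ does not depend on $A$. We also claim that there is $b\in\mathbb C$ with $\operatorname{Re}b\ne0$ such that
$$\int_\Gamma\frac{i\omega}{2\lambda^2}\nabla K\,\mathrm d\lambda=MP(\xi)\big(be_1+o(1)\big)\tag{10}$$
for any continuous choice of $w(\lambda)$ in the region.

For the ripple, $K=M\omega^{-1/2}e^{-\omega z}\sin(\sqrt\omega\,x_1)$ and $\sqrt\omega(x_1-\xi_1)=o(1)$. So we can take $m=2M/\omega$. Since $\frac{i\omega}{2\lambda^2}\mathrm d\lambda=-2i\omega\,\mathrm dz$, the integral in (10) equals
$$2iM\big(e^{i/4}-e^{-1/4}\big)\cos(\sqrt\omega\,\xi_1)+o(M).$$
The real part of the main term has modulus at least $2M\delta\sin(1/4)$.

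For the lens, the support lies in $\ell\le|y|\le2\ell$, and $|x|=o(\ell)$. On that support,
$$\prod_jg_z(x_j-y_j)=(\lambda/\pi)^{d/2}e^{-\lambda|y|^2}(1+o(1)),$$
because $M\ell\to0$. Taking the gradient multiplies this by $2\lambda(y-x)$. Thus $|K|\lesssim M\ell$, and (9) holds with $m=CM\ell^2e^{-\ell^2\operatorname{Re}\lambda}$.

Since $\omega\ell^2$ grows polynomially, the vertical part of $\Gamma$ contributes $o(1)$. On the horizontal part, write $\lambda=i\omega+\eta/\ell^2$. For each fixed $\eta>0$,
$$\frac{i\omega}{2\lambda^2}\frac{\nabla K}{M\ell^2}\longrightarrow\int y\,\psi(y)e^{-\eta|y|^2}\mathrm dy.$$
Here the conjugate term in $f$ carries the factor $e^{-2i\omega\ell^2|y|^2}$ and vanishes by the Riemann–Lebesgue lemma. Dominated convergence in $\eta$ proves (10), with
$$b=-\frac1{P(0)}\int\frac{y_1^2\,\chi(|y|)}{|y|^2}\,\mathrm dy\neq0.$$

The two signs of $\operatorname{Re}b$ are symmetric under $y_1\mapsto-y_1$. We treat $\operatorname{Re}b>0$.

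**Part 2. The contributions of the faces.** Define the *face terms* $E_j^\pm:=g_z(1\mp x_j)/(2\lambda)$. Since $\log\omega=o(M)$,
$$\log|E_j^\pm|=-(1\mp\xi_j)^2\operatorname{Re}\lambda\pm(1\mp\xi_j)\operatorname{Re}\frac{\lambda w_j}{i\omega}+o(M).\tag{11}$$

Let $Q(y)$ be a fixed monomial or $\sin(\sqrt\omega\,y)$. Rotating the contour to $y=1+v/\sqrt\lambda$ gives
$$\int_1^\infty g_z(x_j-y)Q(y)\,\mathrm dy=a_QE_j^+,\qquad a_Q:=2\sqrt\lambda\int_0^\infty e^{-2\sqrt\lambda(1-x_j)v-v^2}Q\Big(1+\frac v{\sqrt\lambda}\Big)\mathrm dv.$$
For $|x_j-\xi_j|\le\delta/4$, we have $\operatorname{Re}(\sqrt\lambda(1-x_j))\gtrsim\sqrt\omega$ and $|Q(1+v/\sqrt\lambda)|\lesssim e^{2v}$. Thus $a_Q=O(1)$ there, and Cauchy's estimate gives $\partial_{x_j}a_Q=O(1)$ in our region. For a monomial, dominated convergence gives $a_Q=Q(1)/(1-\xi_j)+o(1)$. The integral over $(-\infty,-1)$ is analogous.

So each integral over $[-1,1]$ equals the whole-line integral minus bounded multiples of $E_j^+$ and $E_j^-$. Multiply these expansions for each monomial of $P$, and for the ripple, whose amplitude is $o(1)$. The lens lies inside the cube and contributes exactly $K$. Put
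$$\rho:=1-\xi_1,\qquad F:=-\frac{P(1,\xi_2,\dots,\xi_d)}{\rho P(\xi)}\,E_1^+.$$
Note that $\partial_{x_1}E_1^+=2\lambda(1-x_1)E_1^+$. Whenever $F=O(1)$ and all other face terms are $O(\omega^{-2})$, we obtain
$$u=P(\xi)(1+F)+o(1),\qquad\frac{\nabla u}{2\lambda}=P(\xi)\big(\rho e_1+o(1)\big)F+\frac{\nabla K}{2\lambda}+O(1/\omega).\tag{12}$$

**Part 3. Continuation along $\Gamma$.** While $|w|\le AM$ on $\Gamma$, equation (11) bounds every face term by $e^{-AM+o(M)}$. Then $u=P(\xi)+o(1)$. By (8), (9) and (12),
$$|w|\le \frac{C_0M}{\min_{I^d}P}+O(1).$$
Choose $A=4C_0/\min_{I^d}P$. Then $|w|\le AM/2$, so the solution continues along all of $\Gamma$. By (10), it ends with
$$w=bMe_1+o(M),\qquad F=o(1),\qquad|b|\le A/2.$$

**Part 4. One face term grows.** Put $\zeta_0:=M\operatorname{Re}b/(2\rho)$, so that $0<\zeta_0<A_1M$. Fix a sufficiently small $\epsilon_0>0$. By (11), all face terms other than $E_1^+$ are $O(\omega^{-2})$ whenever
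$$\operatorname{Re}\lambda\ge\zeta_0/2,\qquad|\lambda-i\omega|\le2A_1M,\qquad|w-bMe_1|\le\epsilon_0M.\tag{13}$$
The definition of $F$ gives
$$\frac{\mathrm d\log F}{\mathrm d\lambda}=-\frac1{2\lambda}-(1-x_1)^2+\frac{\lambda}{i\omega}(1-x_1)\frac{\mathrm dw_1}{\mathrm d\lambda}.$$
Under (13), while $F$ is bounded and stays away from $-1$, equations (8) and (12) therefore yield
$$\frac{\mathrm dw}{\mathrm d\lambda}=\frac{\rho F}{1+F}\,e_1+o(1),\qquad\frac{\mathrm d\log F}{\mathrm d\lambda}=-\frac{\rho^2}{1+F}+o(1).\tag{14}$$

Continue leftward from the end of $\Gamma$ until $|F|=1/2$ or $\operatorname{Re}\lambda=\zeta_0$. For $|F|\le1/2$, we have $\operatorname{Re}\frac1{1+F}\ge\frac23$. So $\log|F|$ increases at rate at least $\rho^2/2$, and $\int|F|\,|\mathrm d\lambda|=O(1)$. By (14), $w=bMe_1+o(M)$ throughout, and (13) remains valid.

At $\operatorname{Re}\lambda=\zeta_0$, equation (11) would give $\log|F|=\frac12\rho M\operatorname{Re}b+o(M)>0$. Hence we stop earlier, at a point $\lambda_*$ where $|F|=1/2$.

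**Part 5. Two continuations.** Pass to a subsequence on which $F(\lambda_*)\to F_*$, and write $\rho$ also for its limit. The limiting equation in (14) is
$$\frac{\mathrm dF}{\mathrm d\lambda}=-\frac{\rho^2F}{1+F}.$$
Any path from $F_*$ in $\mathbb C\setminus\{0,-1\}$ solves this equation along the time path
$$\lambda-\lambda_*=-\rho^{-2}\int(1+1/F)\,\mathrm dF.$$

A local branch of $F+\log F$ has a critical point at $-1$. So it takes equal values at two distinct points $F_1,F_2$ of a small punctured disc around $-1$. Take one path from $F_*$ into this punctured disc, and extend it within the punctured disc to $F_1$ or to $F_2$. This gives two fixed compact paths for $\lambda-\lambda_*$ with the same endpoint.

By (14) and Gronwall's inequality, the true solution continues along both paths for large $\omega$, and its $F$ converges uniformly to the limiting solution. Along them, $w$ and $\lambda$ change by $O(1)$, so (13) persists. Also $u\ne0$ by (12).

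The final values of $F$ differ. Since $F$ is a single-valued function of $(\lambda,x)$, the final values of $X$ differ. All paths used lie in $\operatorname{Re}\lambda\ge\zeta_0/2$. For large $\omega$, this is contained in $\operatorname{Re}\lambda>n/8$, which is the disc $D_{1/n}$. ∎

**Proof of Theorem 4.3(b).** Let $\pi_n(p)$ be the probability of branching in $D_{1/n}$. It is the integral of $u(1,\cdot)$ over the values of $X(1)$ that branch. By Lemma 5.5 and Fatou's lemma, $\pi_n$ is lower semicontinuous. So $\mathcal V_n:=\{p:\pi_n(p)>1-1/n\}$ is open in $\mathcal P^s_{r,q}$.

Fix a polynomial target $P$. By Fact 3.1(3), the ripple has Besov norm $O(M\omega^{(s-1)/2})$, which tends to zero. For $P+f$, the density of $X(1/(4\omega))$ is bounded by $\|P+f\|_\infty$, and its mass outside the cube tends to zero. The inadmissible part of the cube has volume $O(\delta)$. Lemma C.1 thus gives
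$$\pi_n(P+f)\ge1-C\delta-o(1),$$
with $C$ independent of $\delta$. Taking $\delta$ small shows that $\mathcal V_n$ is dense.

Let $p\in\bigcap_n\mathcal V_n$. The discs are nested, so $\pi_n(p)\ge\pi_m(p)>1-1/m$ for all $m\ge n$. Almost every trajectory therefore branches in every $D_{1/n}$. Lemma 5.5 gives exponential divergence for every $h$. ∎

**Proof of Theorem 4.4(b).** Since $\omega\ell\ge1/\ell$, the lens satisfies
$$\|f\|_{W^{m,r}}\lesssim M\ell^{1-d+d/r}\omega^{-d/2}(\omega\ell)^m\qquad(m\ge0).$$
By Fact 3.1(3), its Besov norm is $O(M\omega^{e(\gamma)})$, where
$$e(\gamma):=s-\frac d2-\gamma\Big(s+1-d+\frac dr\Big).$$
We have $e(0)=s-d/2$ and $e(1/2)=(s-1-d/r)/2$. Since $s<s_*$, some $\gamma\in(0,1/2)$ has $e(\gamma)<0$. For this $\gamma$, the norm tends to zero.

Let $\mathcal U_n$ be the set of targets for which, for some $\tau\in(0,1/n)$, the trajectory with $X(\tau)=0$ branches in $D_{1/n}$. This set is open by Lemma 5.5 and dense by Lemma C.1.

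Fix $p\in\bigcap_n\mathcal U_n$ and $h\in(0,1)$. Take $n$ large, and let $\tau$ be the corresponding time. By Lemma 5.5, refinement diverges exponentially for all trajectories with $X(\tau)$ in a small neighborhood of $0$. By (4), these trajectories move by $O(\sqrt\tau)$ between times $\tau$ and $0$, so they end in $I^d_{1/2}$. The map $x_h\mapsto X(\tau)$ is a homeomorphism, so their starting points form a nonempty open set. ∎
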